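# Continuous Experts Are Tight up to a Golden-Ratio Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary prediction under the absolute loss with $n$ experts, one of which makes at most $k$ mistakes. Abernethy, Langford and Warmuth solved a relaxation of this game in which experts are divisible. We determine exactly when their formula also gives the value of the real game. As $n\to\infty$, the difference between the two values tends to zero if and only if $\limsup k/\log_\varphi n\le 1/\sqrt5$, where $\varphi$ is the golden ratio. This is a threshold at $k\approx0.644\log_2 n$. Strictly below it the difference is $n^{-\Omega(1)}$, so the Binning algorithm is minimax optimal up to a polynomially small additive term. The proof also shows that the volume bound for searching with lies is attained up to a factor $1-o(1)$ for every fraction of lies below $(3-\sqrt5)/4$.

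## 1 Introduction

In the expert setting, a master algorithm sees the binary predictions of $n$ experts, outputs a prediction in $[0,1]$, and pays its distance from the binary label. The master is promised that some expert errs at most $k$ times. We write $\ell(n,k)$ for the smallest total loss it can guarantee.

The classical masters use exponential weights [LW94, Vov90]. Binomial Weighting [CBFHW96] does better when the master's predictions are binary. Abernethy, Langford and Warmuth [ALW06] extended binomial weights to real predictions by letting the adversary divide experts into fractions. Their main theorem gives the value $\widetilde\ell(n,k)\ge\ell(n,k)$ of this continuous game in closed form, and their Binning algorithm has loss at most $\widetilde\ell(n,k)$. They argue that this is within an additive constant of optimal when $n$ is large enough in terms of $k$.

Later, Brânzei and Peres [BP19] computed $\ell(n,0)$ and gave nearly matching bounds for $k=o(\log n)$, with an error that grows with $k$. Filmus, Hanneke, Mehalel and Moran [FHMM23] expressed $\ell$ through the average depth of shattered trees. They proved $\ell(n,k)\le q/2+O(\sqrt q)$ for all $n\ge2$ and all $k$, where $q$ is the Binomial Weighting bound. These results leave open how large $k$ can be before the indivisibility of experts changes the value.

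In this paper we answer this question. The difference $\widetilde\ell-\ell$ tends to zero for $k$ up to $(\log_\varphi n)/\sqrt5$, and stays bounded away from zero beyond any larger multiple of $\log_\varphi n$.

The constant comes from searching with lies. Berlekamp [Ber68] showed that the volume bound for that problem is unattainable when the fraction of lies exceeds $p_*=(3-\sqrt5)/4$. He also built a Fibonacci-like table of positions that meet the bound. Zigangirov [Zig76] attained the exponential rate of the volume bound for all smaller fractions, and Spencer [Spe92] solved the problem for a fixed number of lies and many questions. An exponential rate is too coarse for us, since we can afford to waste only a vanishing fraction of the volume. Our main technical contribution is a family of deformations of Berlekamp's positions that is closed under play and wastes no volume.

*Summary of paper:* Section 2 expresses both values as survival times and states the main theorem. Section 3 gives a sufficient condition for a position to be reducible to a single expert. Section 4 proves the main theorem, and Section 5 lists open problems. One technical lemma is proved in the appendix.

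## 2 The Discrete and the Continuous Game

An expert that has made $k-m$ mistakes has $m$ *lives*, or is at *level* $m$. It is *alive* if $m\ge0$. A *position* is a vector $N=(N_0,N_1,\dots)$, where $N_m$ counts the experts with at least $m$ lives.

A *split* places $r_m^+$ of the experts at level $m$ on side $+$ and the other $r_m^-$ on side $-$. The label selects a side, and the experts on the other side lose a life. The two possible successors are
$$N^\pm_m=N_{m+1}+r_m^\pm,\qquad\text{so that}\qquad N_m^++N_m^-=N_m+N_{m+1}.$$

Let $S_t$ denote a $\mathrm{Bin}(t,\frac12)$ variable, and put
$$M_t=n\Pr(S_t\le k),\qquad q=\max\{t:M_t\ge1\}.$$
Note that $M_t/2\le M_{t+1}\le M_t$.

### 2.1 The Values as Survival Times

We use two results of [ALW06]. The first is their recursion (2) together with their Lemma 1. If the empty position is assigned the value $-1$, these say that for every nonempty position
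$$\ell(N)=\max_{\text{splits}}\frac{1+\ell(N^+)+\ell(N^-)}2. \tag{1}$$
The second is their Theorem 1, which gives
$$\widetilde\ell(n,k)=\frac q2+\sum_{m\ge0}m\,n\Pr(S_q=k-m)+\frac{M_q-1}2. \tag{2}$$

A *strategy* chooses each split as a function of the earlier labels. Let the labels be fair coin flips, and let $A_t$ be the number of experts alive after $t$ trials. Under any strategy the mistakes of a fixed expert are fair coin flips, so $\mathbb EA_t=M_t$. The next lemma combines (2) with the average-depth formula of [FHMM23], whose short derivation we include.

**Lemma 1.** *The gap $\Delta(n,k)=\widetilde\ell(n,k)-\ell(n,k)$ satisfies*
$$\Delta(n,k)=\frac12\min_{\text{strategies}}\ \sum_{t\ge0}\Big(\min\{1,M_t\}-\Pr(A_t\ge1)\Big), \tag{3}$$
*and every term of the sum is non-negative.*

*Proof.* Let $\tau$ be the first time at which no expert is alive. Then $\mathbb E\tau=\sum_t\Pr(A_t\ge1)<\infty$. By (1), the value of the current position plus $t/2$, stopped at $\tau$, is a supermartingale. It is a martingale if maximizing splits are used. Hence $\ell=\frac12\max\mathbb E\tau-1$.

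An expert with $m$ lives survives $2m+1$ further trials on average, so (2) equals $\frac12\sum_t\min\{1,M_t\}-1$. Non-negativity is Markov's inequality. □

### 2.2 The Threshold

Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *Let $n\to\infty$ and let $k=k(n)$ be arbitrary. Then*
$$\Delta(n,k)\to0\quad\Longleftrightarrow\quad\limsup\frac{k}{\log_\varphi n}\le\frac1{\sqrt5}.$$
*Moreover, for every $c<1/\sqrt5$ there is a $\delta>0$ such that $0\le\Delta(n,k)\le n^{-\delta}$ for all large $n$ and all $k\le c\log_\varphi n$.*

It is convenient to measure $k$ against $q$. For $n\ge2$ we have $q\ge\max\{2k+1,\lfloor\log_2n\rfloor\}$ and $1\le M_q<2$. The entropy estimate for binomial tails gives $(\log_2n)/q=1-H(k/q)+o(1)$, where $H$ is the binary entropy. So $k/q\to p$ implies $k/\log_2n\to p/(1-H(p))$, which is an increasing function of $p\in[0,\frac12]$.

Since $2p_*=\varphi^{-2}$ and $2(1-p_*)=\varphi$, we have
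$$1-H(p_*)=(1-3p_*)\log_2\varphi=\sqrt5\,p_*\log_2\varphi.$$
Thus the threshold in Theorem 1 corresponds to $k/q=p_*$.

## 3 Separating the Experts

To make (3) small, the adversary must usually keep an expert alive at time $q$, yet rarely have two alive at time $q+1$. Call a position *$j$-separable* if some strategy leaves at most one expert alive after $j$ trials, whatever the labels. These are the winning positions in searching with lies.

For a finitely supported real vector $x$ and $0\le m\le j/3$, define
$$U_m^j(x)=\sum_{i\ge0}\binom{j-3m}{i}x_{m+i}.$$
The *volume* $U_0^j(N)$ is $2^j$ times the expected number of survivors after $j$ trials. It is therefore at most $2^j$ if $N$ is $j$-separable. The other $U^j_m$ are the volumes in Berlekamp's translation bound. By Pascal's rule, if $3m<j$ and $x_i^++x_i^-=x_i+x_{i+1}$ for all $i\ge m$, then
$$U_m^{j-1}(x^+)+U_m^{j-1}(x^-)=U_m^j(x). \tag{4}$$

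### 3.1 Berlekamp's Positions

We need the table of [Ber68] in explicit form. For integers $J$ and $\Lambda\ge0$, let
$$G(J,\Lambda)=[z^J]\,(z+2z^2)\sum_{i\ge\Lambda}(z+z^2)^i=\sum_{0\le d<J-\Lambda}b(J,d),$$
where $b(J,0)=1$ and $b(J,d)=\frac Jd\binom{J-d-1}{d-1}$ for $d\ge1$. Thus $G(J,\Lambda)=0$ for $J\le\Lambda$, and $G(J,0)=\varphi^J+(-\varphi)^{-J}$ for $J\ge1$. For $\Lambda\ge1$ the generating function gives
$$G(J,\Lambda)=G(J-1,\Lambda-1)+G(J-2,\Lambda-1). \tag{5}$$
It also gives $G(J,\Lambda)\le G(J,\Lambda-1)$, with equality if $J>2\Lambda$.

For $L\ge\lfloor j/3\rfloor$ define
$$B^{j,L}_m=\begin{cases}1+G(j-3m,\,L-m)&\text{if } m\le L,\\0&\text{if } m>L.\end{cases}$$
When $3L>j$, one expert has pulled ahead to level $L$. We abbreviate $B^j=B^{j,\lfloor j/3\rfloor}$. For $m\le j/3$ we have $B^j_m=1+G(j-3m,0)$, and so
$$\varphi^{j-3m}\le B^j_m\le2\varphi^{j-3m}. \tag{6}$$

**Lemma 2.** *$U^j_m(B^{j,L})=2^{j-3m}$ for all $m\le j/3$.*

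*Proof.* This is clear for $j=3m$. By (4) and induction on $j$, it suffices to show for all $i$ that
$$B_i^{j-1,L}+B_i^{j-1,L'}=B_i^{j,L}+B_{i+1}^{j,L},$$
where $L'=L-1$ if $3L\ge j$ and $L'=L$ otherwise. For $i>L$ all terms vanish. For $i=L$ the identity reads $1+0=1$, $1+1=2$ or $2+2=4$.

For $i<L$, put $J=j-3i$ and $\Lambda=L-i$. By (5),
$$G(J-1,\Lambda)+G(J-1,\Lambda-1)=G(J,\Lambda)+G(J-3,\Lambda-1).$$
This settles the case $3L\ge j$. If $3L<j$, then $J-1>2\Lambda$ and the two terms on the left are equal, which settles that case too. □

### 3.2 Deforming the Positions

For a sequence $y=(y_1,y_2,\dots)$ let
$$(D^jy)_m=my_m-(j-m)y_{m+1},$$
where the first term is zero for $m=0$. Collecting coefficients, with $J=j-3m$, gives
$$U_m^j(D^jy)=m\sum_{i\ge0}\left[\binom Ji-2\binom J{i-1}\right]y_{m+i}. \tag{7}$$
The bracket is positive for $3i\le J$ and zero for $3i=J+1$. So if $y\ge0$ is supported on levels at most $j/3$, subtracting $D^jy$ preserves the volume and does not increase any $U^j_m$. Informally, it trades experts for larger numbers of weaker ones.

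Since $y$ is real and positions are integral, we also allow rounding errors. Define the *top level*
$$T=T(j,L)=\begin{cases}L&\text{if }L=\lfloor j/3\rfloor,\\ \lfloor(j-L-1)/2\rfloor&\text{otherwise.}\end{cases}$$
In the second case $3T\le j-2$. In both cases $B_m^{j,L}=\mathbf 1[m\le L]$ for $m>T$.

A *$j$-certificate* for a position $N$ consists of an integer $L\ge\lfloor j/3\rfloor$ and reals $y_1\ge y_2\ge\dots\ge0$. Writing
$$x=B^{j,L}-N-D^jy,\qquad\eta_m=U_m^j(x),$$
we require:

- **(C1)** $N_m=\mathbf 1[m\le L]$ and $y_m=0$ for $m>T$;
- **(C2)** $|\eta_m|<1$ for $0\le m\le j/3$;
- **(C3)** $\eta_{j/3}\ge-\frac12$ if $3$ divides $j$.

The errors are measured in the coordinates $U_m^j$ for the following reason. By Lemma 2,
$$c_m:=2^{j-3m}-U_m^j(N)=\eta_m+U_m^j(D^jy). \tag{8}$$
This is an integer greater than $-1$, so $c_m\ge0$. For $j=0$ this says that $N_0\le1$.

**Lemma 3.** *If $j\ge1$ and $N$ has a $j$-certificate, then $N$ has a split for which both successors have $(j-1)$-certificates. Consequently $N$ is $j$-separable.*

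We prove this in the appendix by constructing the split one level at a time.

### 3.3 A Sufficient Condition

For $j\ge1$ and $0\le m\le j/3$ define
$$F_m(N)=\sum_{i\ge m}\binom jiN_i+\sum_{i<m}\binom ji\frac{j-2i}{j-2m}\,N_m. \tag{9}$$
Thus $F_0$ is the volume. Since $\sum_{i<m}\binom ji(j-2i)=m\binom jm$, the second sum equals $\frac m{j-2m}\binom jmN_m$.

**Theorem 2.** *Suppose $N_m=0$ for $m>j/3$, and $F_m(N)\le F_m(B^j)$ for $0\le m\le j/3$. Then $N$ is $j$-separable. Moreover,*
$$F_m(B^j)\ge2^j\big(1-2\Pr(\mathrm{Bin}(j,p_*)<m)\big). \tag{10}$$

*Proof.* Add experts at level $0$ until $F_0(N)=2^j$. This changes no other $F_m$. Set $y_m=0$ for $m>j/3$, and for $1\le m\le j/3$ define $y_m$ by
$$m\binom jmy_m=\sum_{i\ge m}\binom ji(B_i^j-N_i).$$
Both sides vanish at $m=0$, so taking differences gives $D^jy=B^j-N$. With $L=\lfloor j/3\rfloor$, all the errors $\eta_m$ are therefore zero. Also
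$$(j-m)(y_m-y_{m+1})=(j-2m)y_m+B_m^j-N_m=\frac{j-2m}{m\binom jm}\,F_m(B^j-N)\ge0.$$
So $(L,y)$ is a certificate, and Lemma 3 applies.

For (10), use $F_m(B^j)\ge2^j-\sum_{i<m}\binom jiB^j_i$, the bound (6), and the identity $\varphi^{j-3i}=2^jp_*^i(1-p_*)^{j-i}$. □

**Corollary 1.** *Fix $p<p_*$ and let $k\le pj$. The largest set that can be searched with $j$ questions and at most $k$ lies has size $(1-O(1/j))\,2^j/\sum_{i\le k}\binom ji$.*

*Proof.* The upper bound is the volume bound. For $n$ experts at level $k$, (9) gives
$$F_m\le n\sum_{i\le k}\binom ji\Big(1+\frac{2(k-i)}{j-2k}\Big)=(1+O(1/j))F_0,$$
because the binomials decay geometrically in $k-i$. Also $F_m=0$ for $m>k$. For $m\le k$ the probability in (10) is exponentially small in $j$. □

## 4 Proof of the Threshold

By Section 2.2 and passing to subsequences, it suffices to treat three regimes: $k/q$ bounded by a constant below $p_*$, $k/q\to p_*$, and $k/q\to p\in(p_*,\frac12]$.

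Comparing consecutive binomial coefficients gives, for $1\le a\le t$,
$$\frac a{t+1}\le\frac{\Pr(S_t\le a-1)}{\Pr(S_t\le a)}\le\frac a{t+1-a}. \tag{11}$$
We also use the standard estimate
$$\Pr(S_t\le a)\sim\frac{1-p}{1-2p}\Pr(S_t=a)\qquad\text{when } a/t\to p<\tfrac12. \tag{12}$$

### 4.1 An Adversarial Strategy

Assume $5k\le q$, which holds for large $n$ in the first two regimes. By (11), $M_{t+1}\le\frac58M_t$ for $t\ge q$.

In general $M_q>1>M_{q+1}$. The adversary first steers the game toward a position with one expected survivor either at time $q$ or at time $q+1$.

For $\xi\in[-1,1]$ and $t\ge1$, let $Z_t^\xi$ be $S_{t-1}$ plus an independent Bernoulli$(\frac{1-\xi}2)$ variable. Let $Z_0^0=0$. The function $M_t(\xi)=n\Pr(Z^\xi_t\le k)$ is affine and non-decreasing in $\xi$, and $M_t(0)=M_t$. We have $M_{q+1}(1)=M_q\ge1$, and (11) gives $M_q(-1)\le M_{q-1}/4\le M_{q+1}<1$. So there are numbers $-1\le\xi_-\le0<\xi_+\le1$ with
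$$M_q(\xi_-)=M_{q+1}(\xi_+)=1.$$

Consider a continuous population that at time $t$ has mass $\sigma_m=n\Pr(Z_t^\xi=k-m)$ at level $m$, starting with $\xi=0$. Let $d=\min\{\xi-\xi_-,\,\xi_+-\xi\}$, and put the mass
$$\tfrac12\big(\sigma_m\pm d\,n\Pr(S_t=k-m)\big)$$
on side $\pm$. These masses are non-negative, because $d\le1-|\xi|$ and $\sigma_m\ge(1-|\xi|)\,n\Pr(S_t=k-m)$.

The generating function of $Z_t^\xi$ is $g^t+\xi\frac{1-z}2g^{t-1}$, where $g=\frac{1+z}2$. Hence the successors are the populations with parameters $(t+1,\xi\pm d)$. So $\xi$ is the martingale of bold play on $[\xi_-,\xi_+]$. After $t$ trials it is at an endpoint with probability at least $1-2^{-t}$.

The real experts follow this population. Given $\epsilon\ge0$, the adversary initially *retains* $\lfloor(1-\epsilon)n\rfloor$ experts and *drops* the rest. Suppose a level holds $s$ retained experts, and a fraction $f$ of its mass goes to side $+$. Then the two sides receive $\lfloor fs\rfloor$ and $\lfloor(1-f)s\rfloor$ of these experts, and at most one is dropped. Dropped experts predict arbitrarily. By induction, level $m$ holds at most $(1-\epsilon)\sigma_m$ retained experts.

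**Lemma 4.** *Steer for $t_0$ trials, where $1\le t_0<q$. Let $\omega$ be the expected number of experts that are dropped by time $t_0$ and are alive at time $q$.*

*(a) $\Pr(A_{t_0}=0)\le\omega$.*

*(b) Suppose the retained position is $(q-t_0)$-separable whenever $\xi=\xi_-$, and $(q+1-t_0)$-separable whenever $\xi=\xi_+$. Then the strategy can be completed so that each term of the sum in (3) is at most $\omega+2^{-t_0}$.*

*Proof.* Condition on the first $t_0$ labels. For $t\ge q$, let $\omega'_t$ be $M_t(\xi)$ minus the conditional expected number of retained experts alive at time $t$. This is the surviving part of a non-negative mass, so $0\le\omega'_t\le\omega'_q$. Since $\mathbb E\xi=0$, we have $\mathbb E\omega'_q=\omega$.

If $A_{t_0}=0$, then $\omega'_q=M_q(\xi)\ge1$. This proves (a).

If $\xi$ is an endpoint, let $q'\in\{q,q+1\}$ be the corresponding time, and separate the retained experts by time $q'$. For $t\ge q'$ the conditional probability that $A_t\ge1$ is then at least $M_t(\xi)-\omega'_q$. At $t=q'$ this bound is $1-\omega'_q$, which therefore holds for all $t\le q$. The remaining values of $\xi$ have total probability at most $2^{-t_0}$, and they satisfy $M_t(\xi)\le1$ for $t>q$. Averaging proves (b). □

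### 4.2 Below the Threshold

Suppose $k/q$ is at most a constant smaller than $p_*$. Take $t_0=\lceil\gamma q\rceil$, with $\gamma>0$ so small that $k/(q-t_0)$ is still bounded by a constant below $p_*$. Let $j\in\{q-t_0,\,q+1-t_0\}$. For large $n$ we have $j\ge\max\{5k,10\}$.

We claim that the vector $v_i=\Pr(S_{t_0-1}\le k-i)$ satisfies
$$F_m(v)\le(1+e^{-\Omega(q)})F_0(v)\qquad\text{for } m\le k. \tag{13}$$
By (11), $v_{i+1}\le\frac23v_i$ for $i\ge k-0.4t_0$. Hence $v_i/(j-2i)$ is non-increasing for $k-0.4t_0\le i\le k$. So the quantity $\frac{j-2i}{j-2m}v_m$ in (9) is at most $v_i$ when $i\ge k-0.4t_0$, and it is always at most $2v_i$. With $w_i=\binom jiv_i$, this gives
$$F_m(v)\le F_0(v)+\sum_{i<k-0.4t_0}w_i.$$
For $i\le k-0.3t_0$, (11) gives $w_{i+1}/w_i\ge0.3\,\frac{j-i}{i+1}\ge1.2$. The last sum is therefore $O(1.2^{-t_0/10})F_0(v)$, which proves (13).

At time $t_0$, the cumulative mass vector of the continuous population is a non-negative combination of $v$ and the analogous vector for $k-1$. So it also satisfies (13). At an endpoint $\xi_\pm$, its volume for the corresponding $j$ is exactly $2^j$. The probability in (10) is $e^{-\Omega(q)}$ for $m\le k$. Thus, for a suitable $\epsilon=e^{-\Omega(q)}$, Theorem 2 supplies the hypothesis of Lemma 4(b). Moreover,
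$$\omega\le\epsilon M_q+\big(1+t_0(k+1)\big)\Pr(S_{q-t_0}\le k)=e^{-\Omega(q)}.$$
We bound the terms of (3) with $t\le2q$ by Lemma 4(b), and the others by $M_t$. This gives $\Delta\le e^{-\Omega(q)}\le n^{-\delta}$.

### 4.3 At the Threshold

Suppose $k/q\to p_*$. Fix $j_0\ge1$, and take $\epsilon=0$ and $t_0=q-j_0$. At an endpoint $\xi_\pm$, let $j\in\{j_0,j_0+1\}$ be the corresponding number of remaining trials, and let $v$ be the cumulative mass vector.

By (12), $v_{m+1}/v_m\to p_*/(1-p_*)=\varphi^{-3}$ for each fixed $m$. Also $\sum_m\binom jmv_m=2^j$. Hence $v_m\to\varphi^{j-3m}$. The retained position is integral and at most $v$, so by (6) it is at most $B^j$ for large $n$. By Theorem 2 it is $j$-separable.

It remains to control the dropped experts. Consider the trial that begins at time $q-i$. At most $i+1$ experts with at most $i/3$ lives are dropped in it, and each survives to time $q$ with probability $e^{-\Omega(i)}$.

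For the higher levels we count all experts, whether dropped or not. Condition a given expert on being alive at time $q$. If it had more than $i/3$ lives at time $q-i$, then one of two events occurs.

- It ends with more than $i/15$ lives. By (11), this has conditional probability at most $4^{-i/15}$.
- It errs more than $4i/15$ times in the last $i$ trials. Given its total number of mistakes, this count is hypergeometric with mean at most $i/5$. Hoeffding's inequality bounds the probability by $e^{-2i/225}$.

Since $M_q<2$, summing over trials shows that the experts dropped by time $q-i$ have $O(e^{-\gamma i})$ expected survivors at time $q$, for an absolute constant $\gamma>0$.

Now use Lemma 4(a) for the terms with $t\le q-j_0$, Lemma 4(b) for those with $|t-q|<j_0$, and the decay of $M_t$ for the rest. We obtain
$$\limsup_{n\to\infty}\Delta=O\big(j_0e^{-\gamma j_0}+(5/8)^{j_0}\big).$$
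As $j_0$ is arbitrary, $\Delta\to0$.

### 4.4 Above the Threshold

Suppose $k/q\to p\in(p_*,\frac12]$, and fix any strategy. Let $W$ count the experts with at least $a$ lives at time $q+1-j$. We will choose $a$ and $j$ so that:

(i) $\mathbb EW\ge3$;

(ii) among any three experts with at least $a$ lives, two survive $j$ more trials with probability at least $\pi$, where $\pi>0$ depends on neither $n$ nor the strategy.

Grouping these $W$ experts into triples then bounds the term $t=q+1$ of (3) from below:
$$M_{q+1}-\Pr(A_{q+1}\ge1)=\mathbb E(A_{q+1}-1)_+\ge\pi\,\mathbb E\lfloor W/3\rfloor\ge\pi/3.$$
So $\Delta$ does not tend to zero.

*The case $p<\frac12$.* Take $j=3a+1$ with $a$ constant. By (12), $\mathbb EW/M_q\to(8p(1-p)^2)^a$. The base exceeds $1$ on $(p_*,\frac12)$, so (i) holds if $a$ is large.

For (ii) we use Berlekamp's observation about three candidates. While all three are alive, let the label follow their majority. When two remain, let it follow one with the fewest lives. The total number of lives of the living experts falls by at most one per trial, and does not fall at the first death. A second death requires this total to be zero. So this label sequence keeps two experts alive for $3a+1$ trials, and we may take $\pi=2^{-j}$.

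*The case $p=\frac12$.* Now $k/\ln n\to\infty$. Take $j=2\lceil k/\ln n\rceil$ and $t=q+1-j\sim2k$. Let $f(x)=n\Pr(S_t\le x)$, and let $x_0$ be the least integer with $f(x_0)\ge3$. Then (i) holds with $a=k-x_0$.

For $x=t/2-z\sqrt t$ with $1\ll z\ll\sqrt t$, standard binomial estimates give $-\ln\Pr(S_t\le x)=\Theta(z^2)$ and $\Pr(S_t=x)/\Pr(S_t\le x)=\Theta(z/\sqrt t)$. Hence $\lambda:=\ln(f(x_0)/f(x_0-1))=\Theta(j^{-1/2})$. Log-concavity gives $f(x)\le3e^{\lambda(x-x_0+1)}$ for all integers $x$, so
$$\tfrac12\le M_{q+1}=\mathbb Ef(k-S_j)\le3\exp\big(\lambda(a+1-j/2)+\lambda^2j/8\big).$$
Therefore $a\ge j/2-O(\sqrt j)$.

Given a triple, let $X_i$ be the number of right minus wrong predictions of its $i$th member in the first $j/2$ trials, divided by $\sqrt{j/2}$. By the central limit theorem, that member has conditional survival probability at least $\Phi(X_i-C)-o(1)$. Here $C$ is a constant and $\Phi$ is the standard normal distribution function.

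Let $\mathcal E$ be the event $X_1+X_2+X_3\ge3C+3$. Suppose each label agreed with the majority of the triple with probability $\frac12+\beta/\sqrt j$. The sum would then have drift at least $\sqrt2\beta$ and a martingale part of variance at most $9$. For a large constant $\beta$, the event $\mathcal E$ would have probability at least $\frac12$. The likelihood ratio to fair labels has second moment at most $e^{2\beta^2}$. By Cauchy–Schwarz, $\Pr(\mathcal E)\ge e^{-2\beta^2}/4$ under fair labels.

By Chebyshev's inequality, with constant probability $\mathcal E$ holds and all $|X_i|$ are at most some constant. The two largest values $X_i-C$ are then bounded and sum to at least $2$. So the two corresponding survival probabilities sum to at least $1$ plus a positive constant. This proves (ii) and completes the proof of Theorem 1. □

## 5 Conclusion

Divisible experts describe the real game up to an additive $o(1)$ precisely when $k\le(1/\sqrt5+o(1))\log_\varphi n$. Past that point the obstruction is that three experts cannot be split evenly. Theorem 2 shows that no other obstruction appears earlier.

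We have not shown that $\Delta$ is exactly zero for most $n$ throughout the range below the threshold. Our adversary drops a few experts, and an exact result would have to account for each of them. It would also be interesting to know how the gap grows just above the threshold.

## A Proof of Lemma 3

### A.1 An Inversion Formula

Let $a(J,i)$ count the ways to place $i$ disjoint arcs of length three, specified by their starting points, on a cycle of $J$ points. Thus $a(J,0)=1$, $a(J,i)=\frac Ji\binom{J-2i-1}{i-1}$ for $1\le i\le J/3$, and $a(J,i)=0$ for larger $i$. For $J\ge4$ and $i\ge1$,
$$a(J,i)=a(J-1,i)+a(J-3,i-1).$$

If $x$ is supported on levels at most $j/3$, and $J=j-3m\ge0$, then
$$x_m=\sum_{0\le i\le J/3}(-1)^ia(J,i)\,U^j_{m+i}(x). \tag{14}$$
Indeed, the coefficient of $x_{m+d}$ on the right is $\sum_i(-1)^ia(J,i)\binom{J-3i}{d-i}$. By inclusion–exclusion, this counts the binary words on the $J$-cycle that have $d$ ones and avoid the pattern $100$. There are none if $1\le d\le J/3$.

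### A.2 The Split

Let $(L,y)$ be a $j$-certificate for $N$. Put $B=B^{j,L}$, $s_m=N_m-N_{m+1}$ and $u_m=m(y_m-y_{m+1})$, with $u_0=0$. The certificate has *type* I, II or III according as $3L>j$, $3L=j$ or $3L<j$. Call level $m$ *active* if $m\le T$ and $3m<j$. All levels up to $T$ are active, except $T=L$ in type II.

At most one expert lies above the active levels, and it lies at level $L$. This follows from (C1), together with $N_L=1-c_L\le1$ in type II. If this expert is present, put it on side $+$ and set $(L^+,L^-)=(L,L-1)$. Otherwise set $L^\pm=\lfloor(j-1)/3\rfloor$. Write $B^\pm=B^{j-1,L^\pm}$.

At each active level we will choose integers $r_m^\pm\ge0$ with sum $s_m$, and reals $u_m^\pm\ge0$ with sum $u_m$. At inactive levels put $u_m^\pm=0$. Define
$$y_m^\pm=y_{m+1}+u_m^\pm/m\qquad(m\ge1).$$
Since $y_{m+1}\le y_m^\pm\le y_m$, both sequences are non-increasing and non-negative. Define $x^\pm$, $\eta^\pm$ and $c^\pm$ from $(N^\pm,L^\pm,y^\pm)$ with $j-1$ in place of $j$. At inactive levels $N_m^\pm=B_m^\pm=\mathbf 1[m\le L^\pm]$ and $y_m^\pm=0$. So $x^\pm_m=0$ there, and we take $\eta_m^\pm=0$.

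We treat the active levels from the top down. Whatever we choose at level $m$,
$$c_m^++c_m^-=c_m\qquad\text{and}\qquad\eta_m^++\eta_m^-=\eta_m.$$
This follows from (4), (7) and (8), because $y_i^++y_i^-=y_i+y_{i+1}$. The one exception is $i=L$ in type II, and there $y_L^\pm$ has coefficient zero in (7).

Put $J=j-3m$ and $K=T-m$. Computing $x_m^\pm-x_{m+1}$ once from the definitions and once from (14) gives
$$r_m^\pm+u_m^\pm+\eta_m^\pm=C_m^\pm,$$
where
$$\begin{aligned}C_m^\pm={}&B_m^\pm-B_{m+1}+y_{m+1}+\frac{j-1-m}{m+1}\,u^\pm_{m+1}\\&+\sum_{i=1}^K(-1)^{i-1}\Big[a(J-1,i)\,\eta^\pm_{m+i}+a(J-3,i-1)\,\eta_{m+i}\Big].\end{aligned} \tag{15}$$
These numbers depend only on earlier choices, and $C_m^++C_m^-=s_m+u_m+\eta_m$. We show in A.3 that $C_m^\pm\ge0$.

Call level $T$ *special* if the type is I and $j-L=2T+1$. Then $C_T^+=0$, and we take $r_T^+=u_T^+=0$. This gives $\eta_T^+=0$ and $\eta_T^-=\eta_T$.

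At every other active level, choose $r_m^\pm$ and $u_m^\pm$ to minimize $|\eta_m^+-\eta_m^-|$. This also minimizes $\max|\eta_m^\pm|$, and we claim that this minimum is below $1$. The interval $I=(-1,1)\cap(\eta_m-1,\eta_m+1)$ has length greater than $1$ and contains both $0$ and $\eta_m$. So $\{0,\dots,s_m\}+[0,u_m]+I$ is an interval containing $0$ and $C_m^++C_m^-$. It therefore contains $C_m^+$, which proves the claim.

For either side $\sigma$, the levels already treated have three properties.

- **(P1)** $c_m^\sigma$ is a non-negative integer, by the argument after (8).
- **(P2)** If $m$ is not special and $\eta_m^\sigma<-\frac12$, then $u_m^\sigma=0$. Otherwise, moving a little of $u_m^\sigma$ to the other side would reduce $|\eta_m^+-\eta_m^-|$.
- **(P3)** $\eta_T^\sigma\ge-\frac12$, unless $T$ is special and $\sigma=-$. Indeed, a violation would give $u_T^\sigma=0$ by (P2), and then $\eta_T^\sigma=c_T^\sigma\ge0$.

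The successors therefore satisfy (C2). They satisfy (C3) because level $(j-1)/3$, if it is an integer, is either inactive or equal to $T$ in type III. Finally, $T(j-1,L^\sigma)$ is at least every active level, unless $T$ is special and $\sigma=+$. In that case it equals $T-1$, and we have arranged that $N_T^+=1$ and $y_T^+=0$. So (C1) holds as well.

### A.3 Non-negativity of $C_m^\sigma$

If $K=0$, then $C_m^\sigma=B_T^\sigma-B_{T+1}\ge0$, since $B_{T+1}\le1\le B_T^\sigma$.

Let $K\ge1$, and put $\Lambda=L-m$ and $R=J-\Lambda$. In type II we have $J=3K$ and $R=2K$. In the other types $J>3K$ and $R\ge2K+1$. By (5) and the monotonicity of $G$,
$$B_m^\sigma-B_{m+1}\ge G(J-1,\Lambda)-G(J-3,\Lambda-1)=\sum_{d=0}^{R-2}b(J-2,d)=:P.$$
The terms of (15) involving $y$ and $u$ are non-negative, and all errors lie in $(-1,1)$. Thus $C_m^\sigma\ge P-E$, where
$$E=\sum_{i=1}^K\big[a(J-1,i)+a(J-3,i-1)\big].$$
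If $J=3$, then $P=E=1$. Assume from now on that $J\ge4$, so that $E=\sum_{i=1}^Ka(J,i)$.

**Case $K=1$.** Here $R\ge3$, so $P\ge J-1$. If $\eta_T^\sigma\ge-\frac12$, then $C_m^\sigma\ge\frac{J-1}2-1\ge0$. Otherwise (P3) shows that $T$ is special and $\sigma=-$. Then $R=3$, $J\ge5$, and
$$B_m^--B_{m+1}=G(J-1,\Lambda-1)-G(J-3,\Lambda-1)=J-1+b(J-1,2)\ge J=E.$$

**Case $K\ge2$ and $J\ge10$.** Here $R-2\ge\max\{K,3\}$. Direct calculation gives
$$\sum_{d=0}^3b(J-2,d)-\sum_{i=1}^3a(J,i)=J-10\ge0.$$
For $4\le i\le K$ we have $b(J-2,i)\ge a(J,i)$, because
$$\binom{J-3-i}{i-1}\ge\binom{J-2i}{i-1}=\frac{J-2i}{J-3i+1}\binom{J-2i-1}{i-1}\ge\frac J{J-2}\binom{J-2i-1}{i-1}.$$
Hence $P\ge E$.

**Case $K\ge2$ and $J=9$.** Here $P=29$. If $K=2$, then $E=27$. If $K=3$, then $E=30$ and $j=3T$. The term $i=3$ of (15) is then $3\eta_T$, which is at least $-\frac32$ by (C3). So $C_m^\sigma\ge29-27-\frac32>0$.

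**Case $K=2$ and $J\in\{6,7,8\}$.** The relevant numbers are:

| $J$ | $P$ | $E$ | $E-P$ | $a(J-1,2)$ |
|---|---|---|---|---|
| 6 | 7 | 9 | 2 | 0 |
| 7 | 11 | 14 | 3 | 3 |
| 8 | 18 | 20 | 2 | 7 |

Write $e=1+\eta^\sigma_{T-1}>0$. By (15), $C_m^\sigma\ge P-E+\Gamma$, where
$$\Gamma=(J-1)\,e+(J-3)(1-\eta_T)+a(J-1,2)(1-\eta_T^\sigma).$$
All three terms are non-negative, and we need $\Gamma\ge E-P$. The first term suffices if $e\ge\frac12$, and the second suffices if $\eta_T\le0$.

So assume $e<\frac12$ and $\eta_T>0$. Put $\beta=u_T$ and $\beta^\sigma=u_T^\sigma$. Then $c_T=\beta+\eta_T$ is a positive integer. By (P2), $u_{T-1}^\sigma=0$, so (7) and (8) give
$$c^\sigma_{T-1}=e-1+\frac{T-1}T\big(\beta+(J-6)\beta^\sigma\big). \tag{16}$$

Suppose first that $c_T=1$. Then $1-\eta_T=\beta$. For $J\ge7$ we also have $c_T^\sigma\le1$, and so $1-\eta_T^\sigma\ge\beta^\sigma$. By (16) and (P1),
$$\Gamma\ge3\big(e+\beta+(J-6)\beta^\sigma\big)\ge3.$$

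Suppose next that $c_T=B_T-N_T\ge2$. This excludes type II, where $B_T=1$. It also excludes type I, where $J\le8$ forces $j=3T+2$, $L=T+1$, $B_T=2$ and $N_T\ge1$. In type III we have $C_T^\pm=B_T/2$. Taking $r_T^\pm\le B_T/2-1$ and $u_T^\pm=B_T/2-r_T^\pm-\eta_T/2$ makes the two errors equal. The minimizing choice therefore has $\eta_T^\sigma=\eta_T/2$. If $J=8$, this gives $\Gamma\ge\frac72$.

If $J=7$, then $c_T=2$, $N_T=0$, $\beta=2-\eta_T>1$ and $\beta^\sigma=\beta/2$. Hence
$$\Gamma=6e+4(\beta-1)+\tfrac32\beta.$$
For $T=2$, (16) gives $e\ge1-\frac34\beta$. For $T\ge3$, the right side of (16) is positive and so at least $1$, which gives $e\ge2-\frac32\beta$. In both cases $6e\ge6-\frac92\beta$, and therefore $\Gamma\ge2+\beta>3$.

This covers all cases, so the required split exists. After $j$ such splits the position has a $0$-certificate, and by (8) it contains at most one expert. □
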